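# On Convergence in Likelihood of the EM Algorithm for Gaussian Mixtures with Comparable Covariances and a Fine Initial Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global rate of convergence in likelihood for the EM algorithm when the data come from an arbitrary density on $\mathbb R^d$ with finite variance and finite entropy. The weights, means and covariances are all learned. The covariances are either shared ($\kappa=1$) or constrained to lie within a factor $\kappa$ of one another. Given any horizon $T$, EM started from any partition of sufficiently small within-cell variance has Kullback–Leibler error at most $16\kappa^4d/\min(k,T)$ after $k$ iterations. The bound does not involve the number of components or their separation.

For large samples of size $N$, with at most $N^a$ components and $a<1$, the same bound holds for the squared Hellinger error and for the gap to the global maximum of the constrained likelihood. It follows that EM started from $K$-means, with a growing number of components and iterations, is strongly consistent for every such density. For population EM on densities of finite Fisher information we make the dependence on the partition explicit, and we show that the order $d/k$ in that bound cannot be improved.

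## 1 Introduction

The EM algorithm (Dempster, Laird & Rubin, 1977) is the usual method for fitting Gaussian mixtures. Often the mixture serves only as a flexible density, and its parameters have no meaning of their own. Redner and Walker (1984) observed that EM can fit a density well within a few iterations, even when the parameters converge very slowly. Xu and Jordan (1996) made this distinction central to their defense of EM. They argued that convergence in likelihood is what matters for prediction, and that it stays rapid on ill-conditioned problems. Their rate analysis, however, is local and depends on a condition number.

Later theory leaves this claim largely unexplained. General results give convergence to stationarity (Wu, 1983; Kunstner, Kumar & Schmidt, 2021), and stationary points can be very poor (Jin et al., 2016). Contraction results require a start near the true parameters (Balakrishnan, Wainwright & Yu, 2017), and geometric contraction can fail when there are too many components (Dwivedi et al., 2020). Global results are known in the following cases:

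- two symmetric components (Xu, Hsu & Maleki, 2016; Daskalakis, Tzamos & Zampetakis, 2017);
- gradient EM on data from a single Gaussian, at rate $O(k^{-1/2})$ (Xu, Fazel & Du, 2024);
- over-parameterized gradient EM on well-separated mixtures (Zhou et al., 2025), with a negative result at smaller separation in high dimension (Zhang et al., 2026);
- univariate mixtures with learned weights, where escape from a saddle can take exponentially long (Balanov & Bendory, 2026).

These results assume known covariances and data drawn from a Gaussian mixture. Guarantees for mixtures as density estimators concern other procedures: the global maximizer of the likelihood (Genovese & Wasserman, 2000), greedy schemes with a global search at each step (Li & Barron, 2000), or recursive schemes that create components (Priebe & Marchette, 1993).

We show that the EM iterates themselves have such a guarantee, with an error of order $d/k$. The data need only have a density with finite variance and entropy. There are two restrictions. The component covariances must be equal or within a fixed ratio, and the initial partition must have small within-cell variance. The second condition generally requires a number of components exponential in $d$, as is usual in nonparametric estimation. It does not make the initial mixture accurate, since the initial error can be of order $d$ however small the within-cell variance is.

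The proof compares an EM step with a step of the heat equation, which maps Gaussian mixtures to Gaussian mixtures. The logarithmic Sobolev inequality, applied to one component at a time, shows that diffusing and reweighting must gain likelihood whenever the fit is poor. Caprio and Johansen (2024) also use an inequality of this type to study EM. They assume it for the whole model, whereas we need only the classical inequality for one Gaussian.

Section 2 describes the algorithm, and Section 3 proves the one-step inequality. Section 4 contains the main result, Theorem 2. Section 5 gives explicit upper and lower bounds.

## 2 The EM algorithm for Gaussian mixtures

Let $X$ be a random vector in $\mathbb R^d$ with finite second moment. For *population EM*, $X$ has density $p$. For *sample EM*, $X$ is uniform on $N$ data points. The log likelihood of a density $f$ is $l(f)=\mathbb E\log f(X)$.

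We write $H$ for differential entropy, $\mathsf I$ for mutual information, and $d_H^2(p,f)=\int(\sqrt p-\sqrt f)^2$. The letter $Z$ denotes an independent standard Gaussian vector.

The model is $q=\sum_{j=1}^K\alpha_j\phi_j$, where $\alpha_j>0$ and $\phi_j$ is the density of $N(m_j,\Sigma_j)$. For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of such mixtures with

$$\Sigma_i\preceq\kappa\Sigma_j\quad\text{for all } i,j. \tag{1}$$

This is the constraint of Hathaway (1985). Some constraint is needed, because otherwise the sample likelihood is unbounded. Put

$$\bar\Sigma=\sum_j\alpha_j\Sigma_j,\qquad y_j(x)=(x-m_j)^T\Sigma_j^{-1}(x-m_j).$$

Then $\kappa^{-1}\bar\Sigma\preceq\Sigma_j\preceq\kappa\bar\Sigma$.

A *partition*, hard or soft, is a list of nonnegative functions $h_1,\dots,h_K$ with sum one. It defines a label $J$ by $\Pr(J=j\mid X)=h_j(X)$. Cells of probability zero are discarded. Let $S_j=\operatorname{Cov}(X\mid J=j)$ and $W=\mathbb E S_J$. We call $\operatorname{tr}W$ the *distortion* of the partition. It is the objective function of $K$-means.

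The **M step** maximizes $Q(q)=\mathbb E\log(\alpha_J\phi_J(X))$ subject to Eq. (1). It sets $\alpha_j=\Pr(J=j)$ and $m_j=\mathbb E[X\mid J=j]$, and chooses the covariances to minimize

$$\sum_j\alpha_j\big(\log\det\Sigma_j+\operatorname{tr}\Sigma_j^{-1}S_j\big). \tag{2}$$

This is a strictly convex problem in the matrices $\Sigma_j^{-1}$, with a unique solution when $W\succ0$. For $\kappa=1$ the solution is the usual pooled update $\Sigma_j=W$. Whenever the $S_j$ satisfy Eq. (1), it is the unconstrained update $\Sigma_j=S_j$.

The **E step** forms the posterior partition $h_j=\alpha_j\phi_j/q$. We start from a partition and write $q_k$ for the output of the $k$th M step.

For every partition, Jensen's inequality gives

$$l(q)\ge Q(q)-\mathbb E\log h_J(X), \tag{3}$$

with equality for the posterior partition of $q$ (Neal & Hinton, 1998). Hence an iteration from $q$ raises $l$ by at least $Q(\tilde q)-Q(q)$, for every $\tilde q\in\mathcal M_\kappa$ with the same number of components.

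Let $q^+$ be $q$ with all covariances doubled. For the posterior partition, define

$$\zeta(x)=\log\sum_jh_j(x)e^{y_j(x)/4}=\tfrac d2\log2+\log\frac{q^+(x)}{q(x)}.$$

Jensen's inequality gives $\sum_jh_jy_j\le4\zeta$, and so

$$\mathbb E\,y_J(X)\le4\,\mathbb E\zeta(X)\le 2d+4\big(l(q^+)-l(q)\big). \tag{4}$$

**Lemma 1** *Let $q$ be the output of an M step from a partition with $W\succ0$. Then $\bar\Sigma\preceq W$, each $\Sigma_j\succeq(\kappa d)^{-1}\lambda_{\min}(W)I$, and*

$$-l(q)\le H(X+\bar\Sigma^{1/2}Z)+1.85\,\kappa d. \tag{5}$$

**Proof.** Adding a common positive semidefinite matrix to all the $\Sigma_j^{-1}$ preserves Eq. (1). Optimality in Eq. (2) along these directions gives $\bar\Sigma\preceq W$. Common scaling also preserves Eq. (1), which gives $\mathbb E y_J(X)=d$. Thus $\operatorname{tr}(\Sigma_j^{-1}W)\le\kappa d$ for every $j$, and the lower bound on $\Sigma_j$ follows.

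For Eq. (5) we use a noisy test channel, as in rate–distortion theory (cf. Linder & Zamir, 1994). Choose coordinates with $\bar\Sigma=I$, and let $U=X+Z/\sqrt{2\kappa}$. Given $U$, draw a conditionally independent copy $(X^*,J^*)$ of $(X,J)$. Then

$$\mathbb E|X-X^*|^2\le2\,\mathbb E|X-U|^2=d/\kappa,\qquad \mathbb E y_{J^*}(X^*)=d.$$

The triangle inequality gives $\mathbb E y_{J^*}(X)\le4d$. Apply Eq. (3) with the label $J^*$, whose law is $\alpha$, and use the concavity of $\log\det$:

$$-l(q)\le\mathsf I(X;J^*)+\tfrac d2\log2\pi+2d.$$

Also $\mathsf I(X;J^*)\le\mathsf I(X;U)=H(U)-\frac d2\log(\pi e/\kappa)$. Therefore $-l(q)\le H(U)+\frac d2(3+\log2\kappa)$. This implies Eq. (5), since $H(U)\le H(X+Z)$. □

## 3 Connection between EM and the heat equation

Fix $q\in\mathcal M_\kappa$ and use its posterior partition. Let $\alpha'_j=\mathbb E h_j(X)$ be the updated weights, and define

$$G=\mathbb E\,\frac{\operatorname{tr}(\bar\Sigma\,\nabla^2q(X))}{q(X)}.$$

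Thus $G/2$ is the derivative of the likelihood along the heat flow $\Sigma_j\mapsto\Sigma_j+t\bar\Sigma$. In coordinates with $\bar\Sigma=I$, put $s_j=\nabla\log\phi_j$ and $b_j=|s_j|^2-\operatorname{tr}\Sigma_j^{-1}$. Then

$$G=\mathbb E\,b_J(X),\qquad y_j/\kappa\le|s_j|^2\le\kappa y_j .$$

**Lemma 2** *If $\mathrm{KL}(\alpha'\|\alpha)+\kappa G\ge\Gamma>0$, then one EM iteration raises $l$ by at least $\Gamma^2/(8\kappa^4d+4\kappa^2\Gamma)$.*

**Proof.** Take $\bar\Sigma=I$. Replacing $\Sigma_j$ by $\Sigma_j+tI$ changes $\log\phi_j$ by

$$\tfrac t2s_j^T(I+t\Sigma_j^{-1})^{-1}s_j-\tfrac12\log\det(I+t\Sigma_j^{-1})\ \ge\ \frac{t\,(b_j-\kappa^2td)}{2(1+\kappa t)}.$$

Replacing $\alpha$ by $\alpha'$ adds $\mathrm{KL}(\alpha'\|\alpha)$ to $Q$. Both changes preserve Eq. (1). With $z=\kappa t$, the total gain in $Q$ is at least

$$\frac{z\,(\Gamma-\kappa^2dz)}{2\kappa^2(1+z)}.$$

Take $z=\Gamma/(2\kappa^2d)$. □

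We next show that the hypothesis of Lemma 2 holds with $\Gamma$ close to the entire likelihood gap. We use two classical inequalities for a probability density $\rho$. The first is the logarithmic Sobolev inequality for a Gaussian density $\phi$ with covariance $\Sigma$ (Gross, 1975):

$$\mathrm{KL}(\rho\|\phi)\le\tfrac12\int\rho\,\big|\Sigma^{1/2}\nabla\log(\rho/\phi)\big|^2. \tag{6}$$

The second is a Gagliardo–Nirenberg inequality for $\sqrt\rho$ (Nirenberg, 1959):

$$\int\rho^{1+2/d}\le C_d\int\rho\,|\nabla\log\rho|^2. \tag{7}$$

The data may be discrete, so we apply these inequalities inside Gaussian windows that are much wider than the components. In the theorem below, $g$ should be thought of as a smooth density that fits the data almost optimally. It is used only in the analysis.

**Theorem 1** *Let $q\in\mathcal M_\kappa$, $\tau\ge1$ and $0<\lambda\le1/d$. Let $g$ be a positive smooth density with $\|\nabla^2\log g\|\le L$. There is a density $g^*$, determined by $(q,g,\kappa,\tau,\lambda)$ and independent of the law of $X$, with the following property. Let $l^*\ge\max\{l(q),l(q^+),l(g^*)\}$, and put*

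$$F=l^*-l(q),\qquad\omega=l^*-l(g)+\tfrac12\tau L\operatorname{tr}\bar\Sigma .$$

*Then*

$$F\le\mathrm{KL}(\alpha'\|\alpha)+\kappa G+\frac{\kappa d}{2\tau}+C\lambda^{1/3}(\tau+F)+\Big(1+\frac1\lambda\Big)\omega, \tag{8}$$

*where $C$ depends only on $d$ and $\kappa$.*

**Proof.** Constants $C$ in this proof depend only on $d$ and $\kappa$. Let $U=X+(\tau\bar\Sigma)^{1/2}Z$. Gibbs' inequality and Taylor's theorem give

$$H(U)\le-\mathbb E\log g(U)\le\omega-l^*. \tag{9}$$

Now change coordinates so that $\bar\Sigma=I$. This shifts all log densities and $l^*$ by the same constant.

Let $\gamma_u$ be the density of $N(u,\tau I)$. Write $\mathbb E_u$ for expectation over $(x,j)$ under the law $\gamma_u(x)h_j(x)$. Define

$$\beta_j(u)=\int\gamma_uh_j,\qquad\rho_{u,j}=\frac{\gamma_uh_j}{\beta_j(u)},$$

$$\Psi_u(x,j)=\log\frac{\rho_{u,j}(x)}{\phi_j(x)}-\kappa b_j(x),\qquad c(u)=\frac1\lambda\log\mathbb E_ue^{\lambda\Psi_u}.$$

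For fixed $q$, the functions $\log h_j$, $\log\beta_j$ and $\Psi$ grow at most quadratically in $(x,u)$. So does $c$, by Jensen's inequality and steps (3) and (4) below. These functions are therefore integrable.

**(1) Decomposition of the gap.** Since $h_j/\phi_j=\alpha_j/q$, we have the identity

$$-l(q)=\mathbb E\Psi_U(X,J)+\kappa G-\mathbb E\log\gamma_U(X)+\mathbb E\log\frac{\beta_J(U)}{\alpha'_J}+\mathrm{KL}(\alpha'\|\alpha).$$

The third term is $H(\sqrt\tau Z)$. By Gibbs' inequality and data processing, the fourth is at most $\mathsf I(U;J)\le\mathsf I(U;X)=H(U)-H(\sqrt\tau Z)$. With Eq. (9), this gives

$$F\le\mathrm{KL}(\alpha'\|\alpha)+\kappa G+\omega+\mathbb E\Psi_U(X,J). \tag{10}$$

**(2) Passage from the data to the windows.** Define

$$g^*(x)=\int g(u)\,\gamma_u(x)\sum_jh_j(x)\,e^{\lambda(\Psi_u(x,j)-c(u))}\,du .$$

This integrates to one by the definition of $c$. As a function of $(u,j)$, the product $\gamma_u(x)h_j(x)$ is the conditional law of $(U,J)$ given $X=x$. Jensen's inequality therefore gives

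$$l(g^*)\ge\mathbb E\log g(U)+\lambda\,\mathbb E[\Psi_U(X,J)-c(U)].$$

Using $l(g^*)\le l^*$ and Eq. (9), we obtain

$$\mathbb E\Psi_U(X,J)\le\mathbb E\,c(U)+\omega/\lambda. \tag{11}$$

**(3) The estimate in one window.** Fix $u$, and let $M(u)=(\mathbb E_u(1+y_j)^2)^{1/2}\ge1$. Put $w=\nabla\log\gamma_u$ and $v=\nabla\log q=\sum_jh_js_j$.

The ratio $\rho_{u,j}/\phi_j$ is proportional to $\gamma_u/q$ for every $j$. Hence Eq. (6) gives

$$\mathbb E_u\log(\rho_{u,j}/\phi_j)\le\tfrac\kappa2\,\mathbb E_u|w-v|^2.$$

Integration by parts gives $\mathbb E_ub_j=\int(\gamma_u/q)\operatorname{tr}\nabla^2q=\mathbb E_u[|v|^2-w^Tv]$. Subtracting,

$$\mathbb E_u\Psi_u\le\tfrac\kappa2\,\mathbb E_u\big[|w|^2-|v|^2\big]\le\frac{\kappa d}{2\tau}. \tag{12}$$

We next bound both tails of $\Psi_u$. Since $\kappa|s_j|^2\ge y_j$, we have $\Psi_u\le\log\rho_{u,j}+C$. Also $\nabla\log\rho_{u,j}=w+s_j-v$, and $s_j-v$ has mean zero given $x$. Thus Eq. (7) gives

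$$\mathbb E_ue^{2\Psi_u/d}\le C\,\mathbb E_u\big[|w|^2+|s_j-v|^2\big]\le CM(u). \tag{13}$$

The negative part satisfies $(\Psi_u)_-\le(\log(\phi_j/\rho_{u,j}))_++\kappa^2y_j$. Since $(\log t)_+^2\le t$ and $\mathbb E_u[\phi_j/\rho_{u,j}]=1$, it follows that $\mathbb E_u(\Psi_u)_-^2\le CM(u)^2$.

For real $z$ and $\lambda\le1/d$, Taylor's theorem gives $e^{\lambda z}\le1+\lambda z+\lambda^2(z_-^2+d^2e^{2z/d})$. Combining this with Eq. (12) and the two tail bounds,

$$c(u)\le\frac{\kappa d}{2\tau}+C\lambda M(u)^2.$$

Jensen's inequality and Eq. (13) also give $c(u)\le\frac d2\log(CM(u))\le C\sqrt{M(u)}$. As $\min\{\lambda M^2,\sqrt M\}\le\lambda^{1/3}M$, we conclude that

$$c(u)\le\frac{\kappa d}{2\tau}+C\lambda^{1/3}M(u). \tag{14}$$

**(4) Averaging over windows.** Take two points $x$ and $x_0$ at distance $r$. Then $|y_j(x)-y_j(x_0)|\le y_j(x_0)/4+5\kappa r^2$. Consequently

$$\sum_jh_j(x)e^{y_j(x)/6}=\frac{\sum_jh_j(x_0)e^{y_j(x_0)/2-y_j(x)/3}}{\sum_jh_j(x_0)e^{y_j(x_0)/2-y_j(x)/2}}\le\frac{e^{\zeta(x_0)+5\kappa r^2/3}}{e^{-\zeta(x_0)/2-5\kappa r^2/2}},$$

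where Jensen's inequality was used in the denominator.

If $Y\ge0$ and $\mathbb Ee^{Y/6}\le e^B$, then $\Pr(Y>6B+6t)\le e^{-t}$, and so $(\mathbb EY^2)^{1/2}\le6B+9$. Hence

$$\sum_jh_j(x)(1+y_j(x))^2\le C\big(1+\zeta(x_0)+|x-x_0|^2\big)^2.$$

Integrating against $\gamma_u$ gives $M(u)\le C(\tau+\zeta(x_0)+|u-x_0|^2)$ for every $x_0$. Take $u=U$ and $x_0=X$. By Eq. (4), $\mathbb EM(U)\le C(\tau+F)$. Together with Eqs. (10), (11) and (14), this proves Eq. (8). □

No constant in Theorem 1 depends on the number of components, the smallest weight, or the distances between the means.

## 4 General convergence and consistency

**Theorem 2** *Let $p$ be a density on $\mathbb R^d$ with $\int|x|^2p<\infty$ and $\int p|\log p|<\infty$. Fix $\kappa\ge1$ and an integer $T\ge1$, and put*

$$r_k=\frac{16\,\kappa^4d}{\min(k,T)}.$$

*There is $\delta=\delta(p,\kappa,T)>0$ for which EM over $\mathcal M_\kappa$ has the following properties.*

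*(a) Population EM, started from any finite partition of distortion at most $\delta$, satisfies $\mathrm{KL}(p\|q_k)\le r_k$ for all $k\ge1$.*

*(b) Fix $a\in(0,1)$, and let the data be the first $N$ terms of an i.i.d. sequence from $p$. Almost surely, for all large $N$, the following holds simultaneously for all initial partitions with at most $N^a$ cells and sample distortion at most $\delta$. Sample EM is well defined, and for all $k\ge1$,*

$$d_H^2(p,q_k)\le r_k,\qquad\sup_{\tilde q}l(\tilde q)-l(q_k)\le r_k .$$

*The supremum is over all $\tilde q\in\mathcal M_\kappa$ with at most $N^a$ components.*

**Proof. (1) Choice of constants.** Put $\epsilon=16\kappa^4d\,(\frac1T-\frac1{T+7})$. Choose successively $\tau\ge1$, $\lambda\in(0,1/d]$ and $\eta\in(0,1/40]$ so that each of

$$\frac{\kappa d}{2\tau},\qquad C\lambda^{1/3}(\tau+2\kappa d),\qquad4\eta\Big(1+\frac1\lambda\Big)$$

is at most $\epsilon/4$. Here $C$ is the constant of Theorem 1.

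Let $\gamma$ be the standard Gaussian density. The variational formula of Donsker and Varadhan (1975) states that

$$\mathrm{KL}(p\|\gamma)=\sup_\psi\Big\{\int p\psi-\log\int\gamma e^\psi\Big\},$$

and by bounded approximation we may take $\psi$ smooth and compactly supported. Hence some density $g\propto\gamma e^\psi$ satisfies $\int p\log g\ge-H(p)-\eta$. The Hessian of $\log g$ is bounded by some $L$. Set

$$l^*=-H(p)+\eta,\qquad\delta=\frac{\eta}{\tau L(10\kappa^2d)^T},\qquad F_k=l^*-l(q_k).$$

**(2) Population EM.** Every density $f$ satisfies $l(f)\le l^*$, and $l(g)\ge l^*-3\eta$. Lemma 1 gives $\operatorname{tr}\bar\Sigma_1\le\delta$. Bounding the entropy in Eq. (5) as in Eq. (9), we get

$$F_k\le F_1\le4\eta+1.85\kappa d\le2\kappa d.$$

The covariances grow by at most a fixed factor per iteration. Indeed, for the posterior partition of $q_k$, Lemma 1 and Eq. (4) give

$$\operatorname{tr}\bar\Sigma_{k+1}\le\mathbb E|X-m_J|^2\le\kappa\operatorname{tr}\bar\Sigma_k\;\mathbb Ey_J(X)\le10\kappa^2d\operatorname{tr}\bar\Sigma_k .$$

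Thus $\omega\le4\eta$ at each of the first $T$ iterates. At these iterates, Theorem 1 yields

$$F_k\le\mathrm{KL}(\alpha'\|\alpha)+\kappa G+\epsilon, \tag{15}$$

with $\epsilon/4$ to spare.

Put $\Gamma_k=F_k-\epsilon$. For $k\le T$ with $\Gamma_k>0$, Lemma 2 gives $\Gamma_{k+1}\le\Gamma_k-\Gamma_k^2/(16\kappa^4d)$. So, while $\Gamma_k$ remains positive, its reciprocal increases by at least $1/(16\kappa^4d)$ per step. Since $\Gamma_1\le2\kappa d$, we obtain for $k\le T$

$$F_k\le\frac{16\kappa^4d}{k+7}+\epsilon\le\frac{16\kappa^4d}{k}.$$

Monotonicity extends this to $F_k\le r_k$ for all $k$. As $\mathrm{KL}(p\|q_k)\le F_k$, part (a) follows.

**(3) Bounds on the sample iterates.** All remaining statements hold almost surely for large $N$. By the strong law, the data lie in the ball $|x|\le N$, the sample covariance is bounded, and $l(g)\ge l^*-3\eta$.

Consider unions of at most $N^a$ parallel slabs of half-width $c_0N^{-a}$. Such a union meets any fixed ball in a set of volume $O(c_0)$. Since $p$ is integrable, we can fix $c_0>0$ so that every such union has probability at most $1/4$.

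These sets cut out at most $\mathcal S=\exp O(N^a\log N)$ subsets of any $2N$ points. By the inequality of Vapnik and Chervonenkis (1971), the probability that one of them contains more than half the data is at most $4\mathcal Se^{-N/128}$, which is summable. Centering the slabs at the cell means, we see that every partition with at most $N^a$ cells has $W\succeq\frac12c_0^2N^{-2a}I$.

The M step is therefore well defined. By Lemma 1, its output satisfies

$$|m_j|\le N,\qquad N^{-2}I\preceq\Sigma_j\preceq NI. \tag{16}$$

**(4) Reduction to finitely many mixtures.** Let $\mathcal P_N$ consist of the mixtures in $\mathcal M_\kappa$ that have at most $N^a$ components, satisfy Eq. (16), and have $\log\alpha_j\ge-N^5-1$. On $\mathcal P_N$, consider the five quantities

$$l(q),\qquad\operatorname{tr}\bar\Sigma,\qquad G,\qquad q\in L^1,\qquad\mathrm{KL}(\alpha'\|\alpha).$$

They are Lipschitz functions of $(\log\alpha_j,m_j,\Sigma_j)_j$ with constants $N^{O(1)}$, uniformly over data in the ball. For the last quantity, note that $\log h_j$, and hence $\log\alpha'_j$, has size and Lipschitz constant $N^{O(1)}$. Choose a deterministic net in $\mathcal P_N$ that approximates all five quantities to within $1/(2N)$. It needs only $\exp O(N^a\log N)$ elements.

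Given an output $q$ of an M step, raise every weight below $e^{-N^5}$ to that value and renormalize. The result lies in $\mathcal P_N$. Since $|\log\phi_j|\le3N^4$ on the ball, this operation changes $\alpha'$ and the first four quantities by at most $e^{-N^5/2}$. Apart from the negligible renormalization, it can only decrease each $\log(1/\alpha_j)$. So it increases the fifth quantity by at most $e^{-N^5/2}$.

Thus $q$ has a companion $q^\circ$ in the net. The first four quantities for $q^\circ$ are within $1/N$ of those for $q$, and the fifth is larger by at most $1/N$.

**(5) Sample EM.** We use the standard likelihood ratio bound (cf. Wong & Shen, 1995). For a fixed density $f$, the product of $\sqrt{f/p}$ over the data has expectation at most $\exp(-Nd_H^2(p,f)/2)$. By Markov's inequality,

$$\Pr\big(l(f)\ge l(p)-d_H^2(p,f)+\eta/2\big)\le e^{-N\eta/4}.$$

Apply this to every $q^\circ$ in the net, and to the density $g^*$ that Theorem 1 associates with $q^\circ$. The latter is legitimate because $g^*$ does not depend on the data. The union bound is summable, and $l(p)\to-H(p)$. Hence all these densities $g^*$ satisfy $l(g^*)\le l^*$, and every output $q$ of an M step satisfies

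$$l(q)\le l^*-d_H^2(p,q). \tag{17}$$

Any $\tilde q\in\mathcal M_\kappa$ with at most $N^a$ components has likelihood no greater than that of its EM successor. So $l(\tilde q)\le l^*$. This applies in particular to $q^+$, $q^\circ$ and $(q^\circ)^+$.

We now repeat step (2), applying Theorem 1 to $q_k^\circ$. The $o(1)$ errors in returning to $q_k$ are absorbed by the spare $\epsilon/4$, so Eq. (15) holds again. Thus $F_k\le r_k$. Both claims in (b) follow, from Eq. (17) and from $\sup l(\tilde q)\le l^*$. □

**Corollary 1** *Let $p$ be as in Theorem 2, and fix $\kappa\ge1$ and $a<1$. Let $K_N\to\infty$ with $K_N\le N^a$. Assign each observation to the nearest of the first $K_N$ observations, and run any number of $K$-means iterations, possibly none. Then run $k_N$ iterations of EM over $\mathcal M_\kappa$, where $k_N\to\infty$ at any rate. The resulting density converges to $p$ in $L^1$ almost surely.*

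**Proof.** Condition on the first $n$ observations $X_1,\dots,X_n$. By the strong law, the upper limit of the initial distortion is at most $\int\min_{j\le n}|x-X_j|^2p(x)\,dx$. This tends to zero as $n\to\infty$, by dominated convergence and the density of the observations in the support of $p$. The $K$-means iterations do not increase the distortion. So Theorem 2(b) applies for every $T$, and Hellinger convergence implies $L^1$ convergence. □

Theorem 2 also describes the likelihood surface. Start population EM from the posterior partition of one of its fixed points. If that partition has distortion at most $\delta$, then the fixed point has error at most $16\kappa^4d/T$. Poor local maxima can exist, but they cannot have small distortion.

## 5 Convergence rate comparisons

The threshold $\delta$ in Theorem 2 is not explicit. We now give an explicit bound for population EM when $p$ is smoother. Suppose that $p$ has covariance $V$, and that $\sqrt p$ has a square-integrable weak gradient. Define

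$$\mathcal J=\mathbb E[\nabla\log p\,(\nabla\log p)^T],\qquad\mathcal N=\mathcal J-V^{-1}.$$

The matrix $\mathcal N$ is positive semidefinite and vanishes when $p$ is Gaussian. Such a density has finite entropy, and de Bruijn's identity gives (Stam, 1959)

$$H(X+\Sigma^{1/2}Z)\le H(p)+\tfrac12\operatorname{tr}(\Sigma\mathcal J). \tag{18}$$

**Theorem 3** *There is a constant $A$, depending only on $\kappa$, such that population EM over $\mathcal M_\kappa$ satisfies the following for every such $p$ and all $k\ge1$.*

*(a) From every finite initial partition,*

$$\mathrm{KL}(p\|q_k)\le\max\Big\{\frac{Ad}k,\ \kappa\operatorname{tr}(V\mathcal N)\Big\}.$$

*(b) If the initial partition has $\operatorname{tr}(W\mathcal N)\le d$, then*

$$\mathrm{KL}(p\|q_k)\le Ad\,\max\Big\{\frac1k,\ \Big(\frac{\operatorname{tr}(W\mathcal N)}d\Big)^{1/(A\sqrt d)}\Big\}.$$

The proof adds a contraction toward the data mean to the heat flow. Xu, Fazel and Du (2024) used the corresponding contraction of the means for Gaussian data with fixed weights and covariances.

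**Proof.** By affine invariance, take $\mathbb EX=0$ and $V=I$. Then $\bar\Sigma\preceq I$ at every iterate. The vector $n=\nabla\log p+x$ satisfies $\mathbb E\,nn^T=\mathcal N$. For an iterate $q$ with successor $q'$, put

$$F=\mathrm{KL}(p\|q),\qquad\theta=\operatorname{tr}(\bar\Sigma\mathcal N),\qquad\Delta=Q(q')-Q(q),\qquad\xi=\nabla\log(p/q).$$

In this proof, constants $c$ and $C$ depend only on $\kappa$.

**(1) The gain in one step.** The chain rule and Eq. (6) give

$$F=\mathrm{KL}(\alpha'\|\alpha)+\sum_j\alpha'_j\,\mathrm{KL}(ph_j/\alpha'_j\,\|\,\phi_j)\le\mathrm{KL}(\alpha'\|\alpha)+\tfrac\kappa2\,\mathbb E\,\xi^T\bar\Sigma\xi. \tag{19}$$

For $0\le t\le\frac12$, put $R_t=I-t\bar\Sigma$. Consider the components $\phi_j^t$ with means $R_tm_j$ and covariances $R_t\Sigma_jR_t+2t\bar\Sigma$. They satisfy Eq. (1). At $t=0$ we have $\partial_t\phi_j^t=\nabla\cdot(\bar\Sigma(\nabla\phi_j+x\phi_j))$. Integration by parts shows that the derivative of $Q$ at $t=0$ is

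$$\mathbb E\,\xi^T\bar\Sigma(\xi-n)\ge\tfrac12\mathbb E\,\xi^T\bar\Sigma\xi-\tfrac12\theta.$$

To bound the second derivative, write $\log\phi_j^t=-\frac12\log\det B-\frac12z^TB^{-1}z+\text{const}$, where

$$B=R_t\bar\Sigma^{-1/2}\Sigma_j\bar\Sigma^{-1/2}R_t+2tI,\qquad z=R_t\bar\Sigma^{-1/2}(x-m_j)+t\bar\Sigma^{1/2}x.$$

The operator norms of $B^{-1}$, $\dot B$ and $\ddot B$ are at most $C$. Also $\ddot z=0$, and $|z|^2,|\dot z|^2\le2\kappa y_j+2|x|^2$. Hence $|\partial_t^2\log\phi_j^t|\le C(d+y_j+|x|^2)$. By Eq. (4), the expectation of this bound is at most $C(d+F)$.

Updating the weights as well, and using Eq. (19), we obtain

$$\Delta\ge t(F/\kappa-\theta/2)-C(d+F)t^2,$$

where we may assume $C\ge1$. Taking $t=F/(4\kappa C(d+F))$ gives

$$\Delta\ge\frac{cF^2}{d+F}\quad\text{whenever }F>\kappa\theta. \tag{20}$$

**(2) Proof of (a).** Let $i^*\le\infty$ be the first index with $F_i\le\kappa\theta_i$. Eqs. (5) and (18) give $F_1\le2.35\kappa d+\theta_1/2$. If $i^*>1$, it follows that $F_1\le5\kappa d$. Then Eq. (20) gives

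$$F_i-F_{i+1}\ge\Delta_i\ge cF_i^2/d\qquad(i<i^*). \tag{21}$$

Thus $F_k\le Ad/k$ for $k<i^*$. For $k\ge i^*$ we have $F_k\le\kappa\theta_{i^*}\le\kappa\operatorname{tr}\mathcal N$.

**(3) Proof of (b).** Let $D_j=\mathrm{KL}(\phi'_j\|\phi_j)$. The constraint set is convex in the natural parameters of the components. First-order optimality of the M step therefore gives

$$\Delta\ge\mathrm{KL}(\alpha'\|\alpha)+\sum_j\alpha'_jD_j.$$

Without the constraint this is an identity (Kunstner et al., 2021).

Every eigenvalue $\mu$ of $\Sigma_j^{-1}\Sigma'_j$ satisfies $\mu-1-\log\mu\le2D_j$, and hence $\mu\le1+2\sqrt{D_j}+2D_j$. Pinsker's inequality gives $\|\alpha'-\alpha\|_1\le\sqrt{2\Delta}$. Using $\Sigma_j\preceq\kappa\bar\Sigma$, we find

$$\bar\Sigma'\preceq(1+4\kappa\sqrt\Delta+2\kappa\Delta)\,\bar\Sigma\preceq e^{4\kappa\sqrt\Delta}\,\bar\Sigma.$$

For $i<i^*$, Eq. (21) gives $\sqrt{\Delta_i}\le\sqrt{d/c}\,(1-F_{i+1}/F_i)$. Put $b=4\kappa\sqrt{d/c}$. Since $xe^{1-x}\le1$, the last two bounds imply $\theta_{i+1}F_{i+1}^b\le\theta_iF_i^b$. If $i^*$ is finite, then

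$$F_{i^*}^{1+b}\le\kappa\theta_{i^*}F_{i^*}^b\le\kappa\theta_1(5\kappa d)^b.$$

This also holds when $i^*=1$, because $\theta_1\le\operatorname{tr}(W\mathcal N)\le d$. Hence $F_{i^*}\le5\kappa d\,(\theta_1/d)^{1/(1+b)}$, and (b) follows. □

For fixed $p$, the limiting error is thus bounded by a power of the initial distortion. We now show that the term $d/k$ in Theorem 3(b) has the right order. The densities below have $\mathcal N\preceq\mathcal J\preceq I$, so the other term in that bound can be made arbitrarily small.

**Theorem 4** *Let $\kappa=1$. For all $d,k\ge1$ and $\epsilon,\delta>0$, there are a mixture $p$ of two Gaussians with identity covariance, and a finite partition of distortion at most $\delta$, such that population EM satisfies*

$$\mathrm{KL}(p\|q_k)\ge(1-\epsilon)\frac d{2k}.$$

**Proof.** Let $p=(1-\eta)N(0,I)+\eta N(Re_1,I)$. Take $\{x_1>R/2\}$ as one cell. Divide the rest of space by a fixed finite partition $\mathcal A$ of $\mathbb R^d$ into sets of positive measure. We first let $R\to\infty$, then refine $\mathcal A$, and finally let $\eta\to0$.

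**(1) The limit $R\to\infty$.** We claim that the parameters of each iterate converge, with the far mean measured from $Re_1$, to limits with positive weights and covariance at least $\eta I$. This is immediate for the first iterate.

Suppose it holds for a given iterate. For some $c>0$, a point within $cR$ of either center is then assigned to the other group with probability at most $e^{-cR^2}$. The remaining points contribute negligibly to moments of order at most two. So the claim holds for the next iterate.

In the limit, the far component has weight $\eta$ and the correct mean. The other components follow EM for data $N(0,I)$, except that the covariance update is $\Sigma'=(1-\eta)W'+\eta I$, where $W'$ is their own pooled covariance. Keep only the far component in the identity in Eq. (19), and use lower semicontinuity. If $\Sigma^{(k)}$ is the limiting covariance at step $k$, this gives

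$$\liminf_{R\to\infty}\mathrm{KL}(p\|q_k)\ge\eta\,\mathrm{KL}\big(N(0,I)\,\|\,N(0,\Sigma^{(k)})\big). \tag{22}$$

**(2) Refining the partition.** Describe the near components by their normalized mixing measure $\mu$, and let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Draw $X\sim N(0,I)$, and then draw $Y$ from the posterior proportional to $\phi_\Sigma(X-y)\mu(dy)$. The new measure $\mu'$ is the law of $\mathbb E[X\mid Y]$, and $W'=I-\int yy^T\mu'(dy)$.

This update is defined for every probability measure $\mu$. We check that it is continuous under weak convergence of $\mu$ and convergence of $\Sigma\succ0$. By tightness, $\phi_\Sigma(x-y)/(\mu*\phi_\Sigma)(x)\le Ce^{C|x|}$ for bounded $y$. By dominated convergence, the density of the law of $Y$ relative to $\mu$ and the function $\mathbb E[X\mid Y=y]$ both converge locally uniformly. Thus $\mu'$ converges weakly. Its second moments converge as well, because the variables $|\mathbb E[X\mid Y]|^2$ are uniformly integrable.

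Refine $\mathcal A$ so that its distortion under $N(0,I)$ tends to zero. The first iterate tends to $\mu=N(0,I)$ and $\Sigma=\eta I$. From this starting point the iterates are $\mu=N(0,\sigma_i^2I)$ and $\Sigma=v_iI$, where Gaussian conditioning gives

$$\varrho_i=\frac{\sigma_i^2}{\sigma_i^2+v_i},\qquad\sigma_{i+1}^2=\frac{\varrho_i}{\varrho_i+v_i},\qquad v_{i+1}=(1-\eta)\frac{v_i}{\varrho_i+v_i}+\eta.$$

**(3) The limit $\eta\to0$.** By induction, $\sigma_i^2\to1$ and $v_i=(i+o(1))\eta$. The initial distortion is $\eta d\to0$. The right side of Eq. (22) becomes

$$\frac{\eta d}2\Big(\frac1{v_k}-1+\log v_k\Big)\longrightarrow\frac d{2k}.\qquad\square$$

## 6 Conclusions

Xu and Jordan argued that EM should be judged by its convergence in likelihood. For mixtures with comparable covariances and a fine initial partition, our results support that view. The number of iterations needed for error $\epsilon$ is $O(\kappa^4d/\epsilon)$, whatever the conditioning of the Hessian. The density affects only how fine the partition and how large the sample must be. For a shared covariance, the guarantee applies to the standard algorithm with its standard $K$-means initialization.

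The results do not assert recovery of parameters, or convergence to the exact maximum from a fixed partition. They cover unconstrained unequal covariances only while the iterates happen to satisfy Eq. (1). We do not know whether population EM has a similar guarantee without that constraint. We have also not determined the best exponent in Theorem 3(b), or the rate in $N$ at which the estimator of Corollary 1 converges.
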